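\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\begin{center}
{\LARGE \bf Bounding the Overdispersion of \\[2mm] Pooled Predictive Distributions}

\bigskip
{\bf Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
A linear pool of distinct ideal forecasts is overdispersed: its probability
integral transform (PIT) has variance less than $\frac{1}{12}$.  We ask how
small this variance can be.  In general it can be arbitrarily close to zero.
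For forecasters who add independent private information to a common public
basis, we show that the exact minimum is $(w^2+(1-w)^2)/12$, where $w$ is the
largest weight.  Thus pooling can at most halve the variance.  No
distributional assumptions are made.  The reason is that independent
information forces dependent errors, in that the PITs of $k$ such forecasters
have an average correlation of at least $1-2/k$.  The proof arranges $2k$
copies of the forecasting problem on a Latin square, and it identifies the
most concentrated rank histogram that the corresponding ensemble can have.  We
also find sharp tail bounds for all averaging rules, linear or not.  In
particular, the smallest of the PITs is stochastically larger than the product
of two independent uniform variables, whatever the number of forecasters.  For
correlated forecasts we give a bound that is sharp in the limit of large pools.
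\end{abstract}

\section{Introduction}

When several predictive distributions for the same quantity are at hand, the
usual way of merging them is to take a weighted average, known as the linear
pool (Stone 1961).  The usual way of checking the result is to inspect its
probability integral transform (PIT), which is the value of the predictive
cumulative distribution function at the outcome.  A forecast is ideal if it is
the conditional distribution of the outcome given the forecaster's
information.  Its PIT is then uniform, with variance $\frac{1}{12}$.

Averaging destroys this property, as shown by Hora (2004) for densities and by
Ranjan and Gneiting (2010) for binary events.  Gneiting and Ranjan (2011,
Theorem 3.1; 2013) found the direction of the effect for all real-valued
outcomes.  The PIT of the pool has variance below $\frac{1}{12}$, which they
call overdispersion.  Later work has extended the underconfidence of averages
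to point forecasts (Satop\"a\"a 2017), has expressed it through the
disagreement among the components (Kn\"uppel and Kr\"uger 2022; Kr\"uger
2026), and has supplied flexible corrections (Bassetti, Casarin and Ravazzolo
2018; Wu and Griffin 2026).

Our question is how overdispersed a pool of ideal forecasts can be.  To our
knowledge it has not been considered.  The argument of Gneiting and Ranjan
uses only the marginal distributions of the individual PITs.  A useful bound
in the other direction has to exploit the fact that the PITs are conditional
ranks of one and the same outcome, and it must depend on how information is
spread among the forecasters.  We focus on the structure that Gneiting and
Ranjan use in their simulation study, where each forecaster knows a public
signal and a private one, and the private signals are independent.  However,
we allow the outcome to depend on the signals in any way.

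Independent signals have been studied in economics and probability.  Hong and
Page (2009) stress that independent information differs from independent
errors.  He, Sandomirskiy and Tamuz (2021) determine how informative
independent signals can be about a finite state, and Cichomski and Petrov
(2023) give the sharp bound on the chance that two independent probability
forecasts are far apart.  These papers constrain the forecasts of an event or
a finite state.  We are concerned with the joint distribution of the PITs of
any number of forecasts of a real-valued outcome.

Section \ref{sec:setting} fixes the setting and gives examples.  Section
\ref{sec:bounds} contains the results.  The main one, Theorem \ref{th:linear},
says that the possible values of the variance of the pooled PIT are exactly
those in the interval
\[
\left[ \frac{w^2+(1-w)^2}{12}, \; \frac{1}{12} \right],
\]
where $w$ is the largest weight.  We derive it from a sharp inequality for
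rank histograms.  We then turn to tail probabilities under nonlinear averaging
rules, and to forecasts that are correlated.  Section \ref{sec:discussion}
closes with practical implications and an open problem.

\section{Ideal forecasts and independent information} \label{sec:setting}

\subsection{Prediction spaces}

We work in a prediction space in the sense of Gneiting and Ranjan (2011).
This is a probability space $(\Omega,\cA,\Q)$ that carries a real-valued
outcome $Y$, information sets $\cA_1,\ldots,\cA_k \subseteq \cA$, and random
cumulative distribution functions (CDFs) $F_1,\ldots,F_k$, where $F_i$ is
$\cA_i$-measurable.  It also carries a standard uniform variable $V$ that is
independent of $\sigma(\cA_1,\ldots,\cA_k,Y)$.  We take $k \geq 2$, and we
enlarge the space when further independent random numbers are needed.

The forecast $F_i$ is {\em ideal}\/ if it equals the conditional law
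$\cL(Y \mid \cA_i)$.  The PIT of a forecast $F$ is
\[
Z_F = (1-V) \, F(Y-) + V F(Y),
\]
which reduces to $F(Y)$ if $F$ is continuous.  A forecast is {\em
probabilistically calibrated}\/ if its PIT is standard uniform, and every
ideal forecast has this property (Gneiting and Ranjan 2011, Theorem 2.9).

We write $Z_i$ for the PIT of $F_i$, and $\rho_{ij}$ for the correlation of
$Z_i$ and $Z_j$.  Given fixed nonnegative weights with sum 1, the linear pool
$F = \sum_i w_i F_i$ has PIT
\[
Z = \sum_{i=1}^k w_i Z_i .
\]
Throughout, $w = \max_i w_i$.  The symbols $U$ and $U'$ denote independent
standard uniform variables, and $\Phi$ is the standard normal CDF.  For
bounded random variables, $S \geq_{\rm cx} T$ means that
$\E\,\psi(S) \geq \E\,\psi(T)$ for all convex functions $\psi$.

\subsection{Independently informed forecasts}

\begin{definition}
The forecasts $F_1,\ldots,F_k$ are {\em independently informed}\/ if there are
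random elements $X_0,X_1,\ldots,X_k$ of standard Borel spaces such that
\begin{itemize}
\item[(I1)] $F_i$ is ideal relative to $\cA_i = \sigma(X_0,X_i)$ for
  $i = 1,\ldots,k$,
\item[(I2)] $X_1,\ldots,X_k$ are conditionally independent given $X_0$.
\end{itemize}
\end{definition}

Here $X_0$ is the public signal and $X_i$ is the private signal of forecaster
$i$.  The conditional law of $Y$ given the signals is unrestricted, and may be
discrete, continuous or mixed.  Every subfamily of an independently informed
family is independently informed.

\begin{example}[regression model] \label{ex:regression}
Let $Y = X_0 + \sum_{i=1}^k a_i X_i + \epsilon$, where $X_0,\ldots,X_k$ and
$\epsilon$ are independent and standard normal.  For $k = 3$ this is the model
in Section 4.1 of Gneiting and Ranjan (2011).  The ideal forecasts are
Gaussian and independently informed, with
\begin{equation} \label{eq:regression}
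Z_i = \Phi \left( \frac{\epsilon + \sum_{j \neq i} a_j X_j}
                       {(1 + \sum_{j \neq i} a_j^2)^{1/2}} \right),
\end{equation}
where the sums run over $j \in \{1,\ldots,k\} \setminus \{i\}$.
\end{example}

\begin{example}[a single insider] \label{ex:insider}
Let $Y = X_1$ be standard uniform, and let the other signals be constant.
Then $F_1$ is the point mass at $Y$, so that $Z_1 = V$ and
$Z_2 = \cdots = Z_k = Y$.  The vector of the PITs is distributed as
$(U',U,\ldots,U)$.
\end{example}

The next example shows that some assumption on the information is needed.  It
also shows that (I2) is very different from independence given the outcome.

\begin{example}[noisy measurements] \label{ex:noisy}
Let $Y$ be standard normal, and let $(\epsilon_1,\ldots,\epsilon_k)$ be
independent of $Y$ with standard normal margins.  The ideal forecast based on
$Y + \sigma \epsilon_i$, where $\sigma > 0$, has PIT
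\[
Z_i = \Phi \left( \frac{\sigma Y - \epsilon_i}{\sqrt{1+\sigma^2}} \right),
\]
which tends to $\Phi(-\epsilon_i)$ as $\sigma \to 0$.  Consider equal weights.
If the $\epsilon_i$ are independent, then $\var(Z) \to 1/(12k)$.  If $k = 2$
and $\epsilon_2 = -\epsilon_1$, then $\var(Z) \to 0$.
\end{example}

We call an independently informed family {\em reduced}\/ if $X_0$ is constant
and all the $F_i$ are continuous.

\begin{lemma} \label{le:reduction}
For independently informed forecasts, the law of\/ $(Z_1,\ldots,Z_k)$ is a
weak limit of mixtures of laws that arise from reduced families.
\end{lemma}

\begin{proof}
Replace the outcome by $Y + V/n$.  The ideal forecast relative to $\cA_i$
becomes the convolution of $F_i$ with the uniform law on $(0,1/n)$, which is
continuous.  Its PIT is
\[
\int \!\! \int_0^1 \one(y + v/n \leq Y + V/n) \, \dd v \, \dd F_i(y),
\]
and by dominated convergence this tends to $F_i(Y-) + V(F_i(Y) - F_i(Y-)) =
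Z_i$.  For fixed $n$, pass to a regular conditional distribution given
$X_0 = x_0$.  For almost all $x_0$ the private signals are then independent,
and the $i$th forecast is ideal relative to $\sigma(X_i)$.
\end{proof}

Hence a bound on $\E\, g(Z_1,\ldots,Z_k)$ with $g$ continuous needs to be
proved for reduced families only.  The same goes for a bound on the
probability of $\bigcup_i \{ Z_i \leq u_i \}$, because the boundary of this
set is null under every law with uniform margins.

\section{Bounds for linear and nonlinear aggregation methods} \label{sec:bounds}

\subsection{Multi-model ensembles}

Suppose that each forecaster contributes one member to an ensemble.  That is,
given the signals, $Y$ and $V$, we draw $Y_i$ from $F_i$, independently for
$i = 1,\ldots,k$.  Let $N$ be the number of members below the outcome.  A
member equal to $Y$ counts as below if a fresh uniform variable is less than
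$V$.  The law of $N$ is the rank histogram of the ensemble (Hamill 2001).
Given the PITs, $N$ is a sum of independent Bernoulli variables with success
probabilities $Z_1,\ldots,Z_k$.

If the forecasts coincide, $N$ is uniform on $\{0,\ldots,k\}$.  If their PITs
were independent, $N$ would be binomial.  Under independent information, the
most concentrated histogram turns out to be flat except for the two outer
bins, which have half the height of the others.

\begin{theorem} \label{th:rank}
Let $F_1,\ldots,F_k$ be independently informed.  Then
\begin{equation} \label{eq:rank}
\E \, \psi(N) \; \geq \; \frac{1}{2k} \sum_{m=1}^k \big( \psi(m-1) + \psi(m) \big)
\end{equation}
for every convex function $\psi$ on $\{0,\ldots,k\}$.  In Example
\ref{ex:insider} equality holds for all $\psi$.
\end{theorem}

\begin{proof}
As $\E\,\psi(N)$ is the expectation of a polynomial in the PITs, we may assume
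that the family is reduced.  We may also assume that $\psi(0) = 0$.  Let
$\mu_i$ be the law of $X_i$, and let $K(x,\cdot)$ be the conditional law of
$Y$ given $(X_1,\ldots,X_k) = x$.  By independence, the forecast issued when
$X_i = x_i$ is
\begin{equation} \label{eq:kernel}
K_i(x_i,\cdot) = \int K(x,\cdot) \prod_{j \neq i} \mu_j(\dd x_j).
\end{equation}
We construct $2k$ dependent copies of $N$ whose empirical distribution
satisfies (\ref{eq:rank}) almost surely.

Take a Latin square of order $k$, so that each of the symbols $1,\ldots,k$
occurs once in every row and once in every column.  Fill the $k^2$ cells with
independent signals, using the law $\mu_i$ in the cells with symbol $i$.  By a
line we mean a row or a column.  Each line $\ell$ holds a vector $x(\ell)$ of
signals, indexed by the symbols, with law $\mu_1 \otimes \cdots \otimes
\mu_k$.  Given all the signals, draw an outcome $Y(\ell)$ from
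$K(x(\ell),\cdot)$, independently for the $2k$ lines.

Fix a line $\ell$, and let $\ell_i$ be the line that crosses it in the cell
with symbol $i$.  The lines $\ell_1,\ldots,\ell_k$ are parallel, and hence
disjoint.  The line $\ell_i$ shares its $i$th signal with $\ell$, while its
other cells lie outside $\ell$.  Consequently, given $x(\ell)$ and $Y(\ell)$,
the outcomes $Y(\ell_1),\ldots,Y(\ell_k)$ are independent, and by
(\ref{eq:kernel}) the law of $Y(\ell_i)$ is $K_i(x_i(\ell),\cdot)$.  In other
words, the column outcomes form an ensemble for each row outcome, and the row
outcomes form an ensemble for each column outcome.  Therefore
\[
N(\ell) = \# \{ i : Y(\ell_i) < Y(\ell) \}
\]
has the law of $N$, for every line $\ell$.  Since the forecasts are
continuous, almost surely no row outcome equals a column outcome.

Now sort the row outcomes as $a_1 \leq \cdots \leq a_k$ and the column
outcomes as $b_1 \leq \cdots \leq b_k$.  The increments $\delta_m = \psi(m) -
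\psi(m-1)$ are nondecreasing.  The row with outcome $a_r$ has
$\psi(N(\ell)) = \sum_s \delta_s \, \one(b_s < a_r)$, and likewise for the
columns.  Thus
\[
\sum_{\ell} \psi(N(\ell))
= \sum_{r,s=1}^k \big( \delta_s \, \one(b_s < a_r) + \delta_r \, \one(a_r < b_s) \big)
\geq \sum_{r,s=1}^k \delta_{\min(r,s)} .
\]
In the last sum, the pairs with $\max(r,s) = m$ contribute $\psi(m-1) +
\psi(m)$.  Taking expectations and dividing by $2k$ gives (\ref{eq:rank}).

In Example \ref{ex:insider}, the members $Y_2,\ldots,Y_k$ contribute a count
that is uniform on $\{0,\ldots,k-1\}$, and $Y_1$ adds an independent fair
Bernoulli variable.  This yields equality.
\end{proof}

The device of copying independent sources and recombining the copies is known
in causal inference as inflation (Wolfe, Spekkens and Fritz 2019).  The Latin
square is the arrangement that makes it sharp here.

On taking $\psi$ to be the indicator of $\{0,k\}$, we see that the outcome has
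an extreme rank with probability at least $1/k$.  The nominal value is
$2/(k+1)$, and independent PITs would give $2^{1-k}$.  A quadratic $\psi$
gives the following.

\begin{corollary} \label{co:correlation}
If $F_1,\ldots,F_k$ are independently informed, then
\begin{equation} \label{eq:forest}
\sum_{i,j \in J, \; i<j} (1 - \rho_{ij}) \; \leq \; |J| - 1
\end{equation}
for every nonempty $J \subseteq \{1,\ldots,k\}$.  In particular, every
$\rho_{ij}$ is nonnegative, and the average over all pairs $i < j$ is at least
$1 - 2/k$.
\end{corollary}

\begin{proof}
The case $|J| = 1$ is trivial.  Otherwise we pass to the subfamily, and so we
may take $J = \{1,\ldots,k\}$.  Let $\psi(n) = n(n-1)/2$.  Since
$\E[Z_i Z_j] = \frac13 - \frac{1}{12}(1-\rho_{ij})$, the left-hand side of
(\ref{eq:rank}) is
\[
\sum_{i<j} \E[Z_i Z_j] = \frac{k(k-1)}{6} - \frac{1}{12} \sum_{i<j} (1-\rho_{ij}).
\]
As $\psi(m-1) + \psi(m) = (m-1)^2$, the right-hand side is $(k-1)(2k-1)/12$.
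Rearranging gives (\ref{eq:forest}).
\end{proof}

So two independently informed forecasters can have independent PITs, but three
cannot, since $\rho_{12} + \rho_{13} + \rho_{23} \geq 1$.

\subsection{Linear pool}

We can now answer the question posed in the introduction.

\begin{theorem} \label{th:linear}
Fix weights $w_1,\ldots,w_k$ with maximum $w$.
\begin{itemize}
\item[\rm (a)] The PIT of the linear pool of independently informed forecasts
  satisfies
  \begin{equation} \label{eq:main}
  \frac{w^2 + (1-w)^2}{12} \; \leq \; \var(Z) \; \leq \; \frac{1}{12}.
  \end{equation}
  In particular, $\var(Z) \geq \frac{1}{24}$.
\item[\rm (b)] Every value in this range is attained.  Every interior value is
  attained by pairwise distinct Gaussian forecasts in the regression model of
  Example \ref{ex:regression}.
\end{itemize}
\end{theorem}

\begin{proof}
Label the forecasts so that $w = w_1 \geq \cdots \geq w_k$, and put $w_{k+1} =
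0$.  With $d_{ij} = 1 - \rho_{ij} \geq 0$ we have
\[
12 \var(Z) = 1 - 2 \sum_{i<j} w_i w_j d_{ij},
\]
which gives the known upper bound.  For the lower bound, write $w_j =
\sum_{m \geq j} (w_m - w_{m+1})$ and apply (\ref{eq:forest}) to $J =
\{1,\ldots,m\}$.  This yields
\begin{align*}
\sum_{i<j} w_i w_j d_{ij} \leq w \sum_{i<j} w_j d_{ij}
& = w \sum_{m=2}^k (w_m - w_{m+1}) \sum_{i<j \leq m} d_{ij} \\
& \leq w \sum_{m=2}^k (w_m - w_{m+1}) (m-1) = w (1-w),
\end{align*}
and proves part (a).

The lower end of the range is attained in Example \ref{ex:insider}, where $Z$
is distributed as $wU' + (1-w)U$.  The upper end is attained when all signals
are constant.  In Example \ref{ex:regression}, let $a_1 = t$ and $a_2 = \cdots
= a_k = \min(t,1)$ for $t > 0$.  The forecasts are pairwise distinct, and by
(\ref{eq:regression}) the variance of $Z$ is continuous in $t$.  As $t \to 0$,
every $Z_i$ tends to $\Phi(\epsilon)$.  As $t \to \infty$, each of
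$Z_2,\ldots,Z_k$ tends to $\Phi(X_1)$, which is independent of $Z_1$.  The
limits of $\var(Z)$ are therefore the two ends of the range, and part (b)
follows.
\end{proof}

Together with nonnegativity, the inequalities (\ref{eq:forest}) say that
$(1-\rho_{ij})_{i<j}$ lies in the forest polytope of the complete graph.  The
summation by parts above is the greedy argument of Edmonds (1971), with the
heaviest spanning tree being a star around the forecaster of largest weight.

Gneiting and Ranjan (2011) correct the linear pool by composing it with the
CDF $B_{\alpha,\beta}$ of a beta distribution.  The theorem limits the
corrections that can be called for.

\begin{corollary} \label{co:beta}
Let $F_1,\ldots,F_k$ be continuous and independently informed.  If the
beta-transformed pool $B_{\alpha,\beta} \circ F$ is probabilistically
calibrated, then
\[
1 \; \leq \; \alpha = \beta \; \leq \;
\frac{1}{2} \left( \frac{3}{w^2 + (1-w)^2} - 1 \right) \; \leq \; \frac52 .
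\]
\end{corollary}

\begin{proof}
Calibration means that $Z$ has CDF $B_{\alpha,\beta}$.  Since $\E Z =
\frac12$, we have $\alpha = \beta$ and $\var(Z) = 1/(8\alpha + 4)$.  Now apply
(\ref{eq:main}).
\end{proof}

\subsection{General averaging rules}

Many alternatives to the linear pool stay between the smallest and the largest
of the component CDFs.  Examples are the pointwise median, trimmed pools,
quantile averages, generalized linear pools with weights that sum to 1, and
linear pools with data-dependent weights.  To treat all of them at once, we
find the largest possible probability that at least one PIT is small.

\begin{theorem} \label{th:union}
Let $u_1,\ldots,u_k \in (0,1)$, and let $c$ be the maximum of
$(\prod_{i \in J} u_i)^{1/(|J|-1)}$ over the sets $J \subseteq \{1,\ldots,k\}$
with at least two elements.  If $F_1,\ldots,F_k$ are independently informed,
then
\begin{equation} \label{eq:union}
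\Q( Z_i \leq u_i \text{ for some } i ) \; \leq \; c + \sum_{i=1}^k (u_i - c)_+ .
\end{equation}
For every choice of $u_1,\ldots,u_k$, equality is attained by density
forecasts.
\end{theorem}

\begin{proof}
Note that $0 < c < 1$, and put $t_i = \min(1, c/u_i)$.  Then $\prod_i t_i$ is
the minimum of $\prod_{i \in J} (c/u_i)$ over all subsets $J$.  The terms with
$|J| \leq 1$ exceed $c$, and by the definition of $c$ the smallest of the
other terms equals $c$.  Hence $\prod_i t_i = c$.

We may assume that the family is reduced.  The quantiles $q_i = \sup \{ y :
F_i(y) \leq u_i \}$ are then independent.  Moreover, $\{ Z_i \leq u_i \} =
\{ Y \leq q_i \}$, and this event has conditional probability $u_i$ given
$X_i$.  Let $y$ be a $c$-quantile of $\max_i q_i$, so that
\[
\prod_{i=1}^k \Q(q_i < y) \; \leq \; c \; \leq \; \prod_{i=1}^k \Q(q_i \leq y).
\]
Choose $s_i$ between $\Q(q_i < y)$ and $\Q(q_i \leq y)$ such that $\prod_i s_i
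= c$.  By tossing an independent coin when $q_i = y$, we obtain independent
events $B_i$ with
\[
\{ q_i > y \} \subseteq B_i \subseteq \{ q_i \geq y \}, \qquad
\Q(B_i) = 1 - s_i,
\]
and $\Q(B_i \cap \{ Y \leq q_i \}) = u_i (1 - s_i)$.  If any of these events
occurs, then $\max_j q_j$ is attained at an index $i$ for which $B_i$ occurs.
Therefore
\begin{align*}
\Q \big( Y \leq \max_j q_j \big)
& \leq \Q(\text{no } B_i \text{ occurs}) + \sum_{i=1}^k \Q(B_i \cap \{ Y \leq q_i \}) \\
& = c + \sum_{i=1}^k u_i (1 - s_i).
\end{align*}
Next we claim that
\[
u_i (s_i - t_i) \; \geq \; c \, (s_i/t_i - 1) \; \geq \; c \log(s_i/t_i).
\]
The first step is an equality if $u_i \geq c$.  If $u_i < c$, it holds because
$s_i \leq 1 = t_i$.  The logarithms sum to zero, and so $\sum_i u_i(1-s_i)
\leq \sum_i u_i (1-t_i) = \sum_i (u_i - c)_+$.  This proves (\ref{eq:union}).

For equality, let $X_1,\ldots,X_k$ be independent with values in $\{0,1\}$ and
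$\Q(X_i = 0) = t_i$.  Let $Y = X_1 + \cdots + X_k + U$, with $U$ independent
of the signals.  Then $Z_i = H_i(Y - X_i)$, where $H_i$ is the absolutely
continuous CDF of $\sum_{j \neq i} X_j + U$.  The set $I = \{ i : u_i > c \}$
is nonempty because $\prod_i t_i < 1$, and $X_i = 0$ almost surely for
$i \notin I$.  For $i \in I$ we have $H_i(1) = c/t_i = u_i$, so that
$Z_i \leq u_i$ whenever all the other signals vanish.  Up to a null set, the
event in (\ref{eq:union}) thus contains $\{ X_1 + \cdots + X_k \leq 1 \}$,
whose probability is $c + \sum_{i \in I} (1-t_i) u_i = c + \sum_i
(u_i - c)_+$.
\end{proof}

For two forecasters we can now strengthen Theorem \ref{th:linear} from the
variance to all convex functions.

\begin{corollary} \label{co:two}
The PITs of two independently informed forecasts satisfy
\begin{equation} \label{eq:PQD}
\Q(Z_1 \leq u_1, Z_2 \leq u_2) \geq u_1 u_2
\qquad \text{for all } u_1, u_2 \in [0,1].
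\end{equation}
Consequently $w_1 Z_1 + w_2 Z_2 \geq_{\rm cx} w_1 U' + w_2 U$, with equality
in law in Example \ref{ex:insider}.
\end{corollary}

\begin{proof}
For $k = 2$ we have $c = u_1 u_2$, and the bound (\ref{eq:union}) equals
$u_1 + u_2 - u_1 u_2$.  This gives (\ref{eq:PQD}).  It follows that
\[
\E \, (t - w_1 Z_1 - w_2 Z_2)_+
= \int \Q(w_1 Z_1 \leq s, \; w_2 Z_2 \leq t - s) \, \dd s
\]
is at least its value under independence, for every $t$.  As the means agree,
the convex order follows.
\end{proof}

Property (\ref{eq:PQD}) is positive quadrant dependence (Lehmann 1966), and
the step from there to the convex order is classical (Tchen 1980).  A finite
version of (\ref{eq:PQD}) is an old competition problem, whose origin we have
not traced: if the $p$ largest entries in each column of a table and the $q$
largest in each row are marked, then at least $pq$ entries are marked twice.

When all the levels equal $u$, we have $c = u^{k/(k-1)}$, and the bound in
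(\ref{eq:union}) becomes
\[
M_k(u) = ku - (k-1) \, u^{k/(k-1)} .
\]
As $k \to \infty$ this increases to $u - u \log u = \Q(UU' \leq u)$.  Thus
$\min_i Z_i$ is stochastically larger than $UU'$ for every $k$, whereas the
minimum of $k$ independent PITs would tend to zero.

\begin{corollary} \label{co:average}
Let $F_1,\ldots,F_k$ be continuous and independently informed, and let $G$ be
any forecast with $\min_i F_i \leq G \leq \max_i F_i$.  Then
\[
1 - M_k(1-u) \; \leq \; \Q(Z_G \leq u) \; \leq \; M_k(u)
\qquad \text{for } u \in (0,1),
\]
and both bounds are sharp.  In particular, for every $k$,
\[
u + (1-u) \log(1-u) \; \leq \; \Q(Z_G \leq u) \; \leq \; u - u \log u .
\]
\end{corollary}

\begin{proof}
By continuity, $\min_i Z_i \leq Z_G \leq \max_i Z_i$.  The upper bound follows
from Theorem \ref{th:union}, and it is attained by $G = \min_i F_i$ in the
example given there.  For the lower bound, apply the same argument at level
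$1-u$ to the outcome $-Y$, whose ideal forecasts have PITs $1 - Z_i$.
\end{proof}

For instance, the outcome falls below the medians of all the forecasts with
probability at least $(1 - \log 2)/2 \approx 0.153$, however many there are.

\subsection{Correlated forecasts}

Finally, we drop independence and assume only a bound on the correlation
between the forecast probabilities.  The result is sharp for large pools,
though no longer for each $k$.

\begin{theorem} \label{th:correlated}
Let $r \in [0,1]$, and consider continuous ideal forecasts such that
\begin{equation} \label{eq:r}
\cov(F_i(y),F_j(y)) \leq r \, \big( \var(F_i(y)) \var(F_j(y)) \big)^{1/2}
\end{equation}
for all $y$ and all $i \neq j$.
\begin{itemize}
\item[\rm (a)] With $\lambda = (1-w)(1-r)$, the PIT of the linear pool
  satisfies $Z \geq_{\rm cx} \lambda U + (1-\lambda)/2$.  In particular,
  $\var(Z) \geq \lambda^2/12$.
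\item[\rm (b)] There are equally weighted pools of this type for which $Z$
  converges in law to $(1-r) U + r/2$ as $k \to \infty$.
\end{itemize}
\end{theorem}

\begin{proof}
The marginal CDF of $Y$ is continuous.  Given $p \in (0,1)$, choose $y$ with
$\Q(Y \leq y) = p$.  Put $D = \one(Y \leq y)$, $\sigma_i^2 = \var(F_i(y))$ and
$S = \sum_i w_i \sigma_i^2$.  Since $F_i(y) = \E[D \mid \cA_i]$, we have
$\cov(D,F(y)) = S$.  By (\ref{eq:r}),
\[
\var(F(y)) \leq (1-r) \sum_i w_i^2 \sigma_i^2 + r \Big( \sum_i w_i \sigma_i \Big)^2
\leq \big( (1-r) w + r \big) S = (1-\lambda) S .
\]
The Cauchy--Schwarz inequality now gives $S \leq (1-\lambda) \, p(1-p)$.
Furthermore, $\E[Z_i D \mid \cA_i] = \int_{-\infty}^y F_i \, \dd F_i =
F_i(y)^2/2$.  If $Q$ is the quantile function of $Z$, it follows that
\[
\int_0^p Q(u) \, \dd u \; \leq \; \E[Z D] = \frac{p^2 + S}{2}
\; \leq \; \int_0^p \Big( \lambda u + \frac{1-\lambda}{2} \Big) \dd u .
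\]
The two integrals agree at $p = 1$.  This is the quantile characterization of
the convex order (Shaked and Shanthikumar 2007, Section 3.A), and part (a)
follows.

For part (b), let $G_1,\ldots,G_k$ be the forecasts in Example \ref{ex:noisy},
with independent errors and $\sigma = 1/k$.  Let $\xi_1,\ldots,\xi_k$ be
Bernoulli variables with mean $r$, independent of each other and of everything
else.  Forecaster $i$ observes $\xi_i$, and receives the measurement only if
$\xi_i = 1$.  The ideal forecast is $F_i = \Phi + \xi_i (G_i - \Phi)$.  If
$\tau^2$ is the common variance of the $G_i(y)$, then $\var(F_i(y)) = r
\tau^2$ and $\cov(F_i(y),F_j(y)) \leq r^2 \tau^2$, so that (\ref{eq:r}) holds.
As $k \to \infty$, the difference between $Z$ and
\[
\frac1k \sum_{i=1}^k \big( \xi_i \, \Phi(-\epsilon_i) + (1-\xi_i) \, \Phi(Y) \big)
\]
tends to zero in mean.  By the law of large numbers, this average tends to
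$r/2 + (1-r) \Phi(Y)$.
\end{proof}

For $r = 0$ the bound on $S$ is essentially Bessel's inequality, and it is
akin to the constraints on the informativeness of independent signals in He et
al.~(2021).  This second-moment argument delivers the term $(1-w)^2/12$ in
(\ref{eq:main}), but it misses the term $w^2/12$.

\section{Discussion} \label{sec:discussion}

We have found the exact range of the dispersion of a linear pool of
independently informed ideal forecasts, along with sharp bounds for rank
histograms and tail probabilities.  Table \ref{tab:bounds} collects numerical
values.

\begin{table}[t]
\centering
\caption{Bounds for $k$ independently informed forecasts with equal weights.
  The first four rows are sharp.  \label{tab:bounds}}
\medskip
\small
\begin{tabular}{lccccc}
\hline \hline
 & $k=2$ & $k=3$ & $k=5$ & $k=8$ & $k \to \infty$ \\
\hline
Variance of the pooled PIT, at least   & 0.0417 & 0.0463 & 0.0567 & 0.0651 & 0.0833 \\
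Average PIT correlation, at least      & 0      & 0.3333 & 0.6000 & 0.7500 & 1 \\
$\Q(\min_i Z_i \leq 0.05)$, at most    & 0.0975 & 0.1276 & 0.1554 & 0.1719 & 0.1998 \\
$\Q(\max_i Z_i \leq 0.5)$, at least    & 0.2500 & 0.2071 & 0.1818 & 0.1700 & 0.1534 \\
$\alpha$ in Corollary \ref{co:beta}, at most & 2.50 & 2.20 & 1.71 & 1.42 & 1 \\
\hline
\end{tabular}
\end{table}

One might expect overdispersion to become more severe as independent sources
are added.  With equal weights the worst case is in fact $k = 2$, and a large
pool is necessarily close to probabilistically calibrated.  This does not mean
that it uses the information well.  In Example \ref{ex:regression} with
$a_i = a/\sqrt{k}$, the predictive variance of the pool is at least
$1 + a^2(k-1)/k$, while the signals taken together would allow for a
predictive variance of 1.  The PIT histogram of a large pool hardly registers
this loss, and so it gives little guidance for recalibration.

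The inequalities can also serve as diagnostic checks.  Whether forecasters are
independent apart from what they all know is hard to examine directly, as the
public signal is rarely recorded.  The constraints (\ref{eq:rank}),
(\ref{eq:forest}) and (\ref{eq:union}) involve the PITs only.  If eight
forecasters have PITs with an average correlation below $\frac34$, then either
some of them are not ideal, or there is no public signal given which their
information is independent.

One question remains open.  We expect that $Z \geq_{\rm cx} wU' + (1-w)U$ for
any number of independently informed forecasts.  We have proved this for
$k = 2$.  For general $k$ we have proved the resulting inequality for the
variance, and, for continuous forecasts without a public signal, the version
in which $U'$ is replaced by its mean.  The route taken in Corollary
\ref{co:two} is closed for $k \geq 3$.  Indeed, the single insider then fails
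to be extremal in Theorem \ref{th:union}, because $2u - u^2 < M_k(u)$.

\section*{References}

\begin{list}{}{\leftmargin 7mm \itemindent -7mm \itemsep 0mm}

\item Bassetti, F., Casarin, R.~and Ravazzolo, F.~(2018).  Bayesian
nonparametric calibration and combination of predictive distributions.  {\em
Journal of the American Statistical Association}, {\bf 113}, 675--685.

\item Cichomski, S.~and Petrov, F.~(2023).  A combinatorial proof of the
Burdzy--Pitman conjecture.  {\em Electronic Communications in Probability},
{\bf 28}.

\item Edmonds, J.~(1971).  Matroids and the greedy algorithm.  {\em
Mathematical Programming}, {\bf 1}, 127--136.

\item Gneiting, T.~and Ranjan, R.~(2011).  Combining predictive distributions.
Preprint, \url{arXiv:1106.1638}.

\item Gneiting, T.~and Ranjan, R.~(2013).  Combining predictive distributions.
{\em Electronic Journal of Statistics}, {\bf 7}, 1747--1782.

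\item Hamill, T.~M.~(2001).  Interpretation of rank histograms for verifying
ensemble forecasts.  {\em Monthly Weather Review}, {\bf 129}, 550--560.

\item He, K., Sandomirskiy, F.~and Tamuz, O.~(2021).  Private private
information.  Preprint, \url{arXiv:2112.14356}.

\item Hong, L.~and Page, S.~(2009).  Interpreted and generated signals.  {\em
Journal of Economic Theory}, {\bf 144}, 2174--2196.

\item Hora, S.~C.~(2004).  Probability judgments for continuous quantities:
Linear combinations and calibration.  {\em Management Science}, {\bf 50},
597--604.

\item Kn\"uppel, M.~and Kr\"uger, F.~(2022).  Forecast uncertainty,
disagreement, and the linear pool.  {\em Journal of Applied Econometrics},
{\bf 37}, 23--41.

\item Kr\"uger, F.~(2026).  A kernel score perspective on forecast
disagreement and the linear pool.  Preprint, \url{arXiv:2412.09430}, version
of June 2026.

\item Lehmann, E.~L.~(1966).  Some concepts of dependence.  {\em Annals of
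Mathematical Statistics}, {\bf 37}, 1137--1153.

\item Ranjan, R.~and Gneiting, T.~(2010).  Combining probability forecasts.
{\em Journal of the Royal Statistical Society Ser.~B}, {\bf 72}, 71--91.

\item Satop\"a\"a, V.~A.~(2017).  Combining information from multiple
forecasters: Inefficiency of central tendency.  Preprint,
\url{arXiv:1706.06006}.

\item Shaked, M.~and Shanthikumar, J.~G.~(2007).  {\em Stochastic Orders}.
Springer, New York.

\item Stone, M.~(1961).  The opinion pool.  {\em Annals of Mathematical
Statistics}, {\bf 32}, 1339--1342.

\item Tchen, A.~H.~(1980).  Inequalities for distributions with given
marginals.  {\em Annals of Probability}, {\bf 8}, 814--827.

\item Wolfe, E., Spekkens, R.~W.~and Fritz, T.~(2019).  The inflation
technique for causal inference with latent variables.  {\em Journal of Causal
Inference}, {\bf 7}.

\item Wu, C.~and Griffin, J.~E.~(2026).  Time-varying recalibration of
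forecast distributions.  Preprint, \url{arXiv:2611.19452}.

\end{list}

\end{document}
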